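# Near-Optimal Constraint Complexity for Variational Inequality Problems with Semi-Infinite Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many constraint evaluations are needed to solve a smooth monotone variational inequality with $m$ convex–concave semi-infinite constraints to accuracy $\epsilon$. The PD-ConEx method of Thilakasiri and Boob uses $O(m/\epsilon)$ evaluations. We give a randomized method that uses $\widetilde O(\sqrt m/\epsilon+m/\epsilon^{2/3})$ constraint evaluations and $\widetilde O(1/\epsilon)$ operator evaluations in expectation. Its output is always correct, and Lagrange multipliers need not exist. For strongly monotone problems with multipliers, we reduce the constraint count from $O(m/\epsilon)$ to $\widetilde O(m/\sqrt\epsilon)$ without strong concavity in the index variable. We prove matching lower bounds for $m\ge2$ against all randomized algorithms that access the index sets by projection. We also show that deterministic algorithms need $\Omega(m/\epsilon)$ evaluations in the monotone case.

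## 1 Introduction

Convex programs, saddle-point problems and many equilibrium models can be written as a variational inequality (VI). Given a monotone operator $F$, the task is to find
$$x^*\in\widetilde X\quad\text{with}\quad\langle F(x^*),x-x^*\rangle\ge0\quad\forall x\in\widetilde X.\tag{1.1}$$
We consider feasible sets defined by $m$ families of inequalities,
$$\widetilde X=\{x\in X:\ g_i(x,y)\le0\ \ \forall y\in Y_i,\ i=1,\dots,m\},\tag{1.2}$$
where $X$ and $Y_i$ are simple convex sets and each $g_i$ is convex in $x$ and concave in $y$. In a robust model, each family is one uncertain constraint. We call $x\in X$ an *$\epsilon$-solution* if
$$\operatorname{Gap}(x):=\sup_{u\in\widetilde X}\langle F(u),x-u\rangle\le\epsilon,\qquad \operatorname{Viol}(x):=\max_i\max_{y\in Y_i}[g_i(x,y)]_+\le\epsilon.$$

Thilakasiri and Boob [1] showed that their PD-ConEx method finds an $\epsilon$-solution of a smooth problem in $O(1/\epsilon)$ iterations. Each iteration evaluates every family, so the total is $O(m/\epsilon)$ evaluations. For general concave dependence on $y$, their bound keeps this order even if $F$ is strongly monotone. In comparison, checking one point for $\epsilon$-feasibility takes $O(m/\sqrt\epsilon)$ evaluations. We find the optimal count in both settings.

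### 1.1 Literature Review

When projection onto $\widetilde X$ is available, mirror-prox [2] solves (1.1) with $O(1/\epsilon)$ operator evaluations, which is optimal for deterministic methods [3]. Boob, Deng and Khalafi [4] treat finitely many function constraints. For smooth constraints, Wu, Luo and Ouyang [5] recently reduced the number of Jacobian evaluations to $O(\epsilon^{-1/2})$. Their result does not cover (1.2), because $\max_yg_i(\cdot,y)$ is generally nonsmooth and cannot be evaluated directly.

First-order methods for robust and semi-infinite optimization include those of Ho-Nguyen and Kılınç-Karzan [6], Postek and Shtern [7], and Yao, Lin and Yang [8]. PD-ConEx carries the rates of [8] over to VIs. Its monotone step sizes need a bound on an optimal multiplier, and its adaptive variant removes this need only under strong concavity in $y$.

The closest result on the dependence on $m$ is due to Carmon, Jambulapati, Jin and Sidford [9]. They minimize the maximum of $m$ Lipschitz, $O(1/\epsilon)$-smooth convex functions with $\widetilde O(\sqrt m/\epsilon+m/\epsilon^{2/3})$ evaluations, and they prove a matching lower bound. With smoothing [10], this handles feasibility problems in which $g_i$ is affine in $y$. For general $g_i$, each evaluation is a concave maximization costing $\widetilde O(\epsilon^{-1/2})$ calls. The resulting bound contains $m\epsilon^{-7/6}$, which is worse than that of PD-ConEx. Their acceleration also requires an objective function. We remove the cost of the inner maximizations and allow a general monotone operator.

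We use several known ideas:

- Exponential weights are stable in a small ball [9]. Karmarkar, O'Carroll and Sidford [11] exploit such stability within a proximal point method.
- Our multiplier update is a relaxed form of the exponential multiplier method [12].
- Taking gradients at averaged points underlies acceleration in [10, 13, 14]. Our dilation is a version of this idea, with a separate adaptive rate for each family.
- Our inner solver combines the lifting $(\lambda,y)\mapsto(\lambda,\lambda y)$ used in [7], a SAGA table [15], and a snapshot step in the style of [16].
- Our lower bounds adapt the chain constructions of [3, 9, 17].

### 1.2 Contributions

First, we introduce the randomized constraint dilation method (R-ConDil). It replaces each constraint by a majorant with small curvature in $y$, and uses previously accumulated multipliers to keep the replacement valid. An inner maximization then costs $\widetilde O(1)$ calls on average over the families.

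Second, for monotone problems we obtain $\widetilde O(\sqrt m/\epsilon+m/\epsilon^{2/3})$ constraint calls (Theorem 2.8). Up to logarithms, this improves on [1] by the factor $\min\{\sqrt m,\epsilon^{-1/3}\}$. No constraint qualification is required.

Third, for strongly monotone problems we obtain $\widetilde O(m/\sqrt\epsilon)$ constraint calls and $\widetilde O(1/\sqrt\epsilon)$ operator calls (Theorem 2.9). With the oracle budget of $K$ iterations of PD-ConEx, the error thus improves from $O(1/K)$ to $\widetilde O(1/K^2)$.

Finally, Section 3 shows that these constraint counts are optimal in $m$ and $\epsilon$ up to logarithms, and that the monotone bound requires randomization.

| Setting | PD-ConEx [1, Table 1] | R-ConDil | Randomized lower bound |
|---|---|---|---|
| $\mu_F=0$ | $O(m/\epsilon)$ | $\widetilde O(\sqrt m/\epsilon+m/\epsilon^{2/3})$ | $\Omega(\sqrt m/\epsilon+m/\epsilon^{2/3})$ |
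| $\mu_F>0$ | $O(m/\epsilon)$ | $\widetilde O(m/\sqrt\epsilon)$ | $\Omega(m/\sqrt\epsilon)$ |
| $\mu_F>0$, $L_g^{yy}=0$ | $O(m/\sqrt\epsilon)$ | $\widetilde O(\sqrt{m/\epsilon}+m/\epsilon^{1/3})$ | $\Omega(\sqrt{m/\epsilon}+m/\epsilon^{1/3})$ |

*Table 1: Constraint calls for smooth problems without strong concavity in $y$. The constants $\mu_F$ and $L_g^{yy}$ are defined below.*

### 1.3 Notation and Preliminaries

Norms are Euclidean, $\Pi_S$ is the projection onto $S$, and $[m]=\{1,\dots,m\}$.

**Assumption 1 (Convexity and compactness).** The sets $X\subset\mathbb R^n$ and $Y_i$ are nonempty, convex and compact, with diameters at most $D_X>0$ and $D_y>0$. Each $g_i$ is convex in $x$ and concave in $y$, and $\widetilde X\ne\emptyset$. For some $\mu_F\ge0$, we have $\langle F(x)-F(x'),x-x'\rangle\ge\mu_F\|x-x'\|^2$ on $X$.

**Assumption 2 (Smoothness).** Each $g_i$ is continuously differentiable. For $x,x'\in X$ and $y,y'\in Y_i$:

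- (a) $\|F(x)-F(x')\|\le L_F\|x-x'\|$;
- (b) $g_i(x,y)-g_i(x',y)-\langle\nabla_xg_i(x',y),x-x'\rangle\le\frac12L_g^{xx}\|x-x'\|^2$;
- (c) $\|\nabla_yg_i(x,y)-\nabla_yg_i(x',y')\|\le L_g^{yx}\|x-x'\|+L_g^{yy}\|y-y'\|$;
- (d) $|g_i(x,y)-g_i(x',y)|\le M_g\|x-x'\|$.

These describe the smooth setting of [1]. The next assumption is used only in the strongly monotone case.

**Assumption 3 (Multipliers).** There are $x^*\in\widetilde X$ and $\Lambda^*\ge0$ such that $\langle F(x^*),x-x^*\rangle+\Lambda^*\operatorname{Viol}(x)\ge0$ for all $x\in X$.

The KKT conditions assumed in [1] imply this with $\Lambda^*=\|\lambda^*\|_1$. Indeed, stationarity, convexity and complementarity give $\langle F(x^*),x-x^*\rangle\ge-\sum_i\lambda_i^*g_i(x,y_i^*)$.

**Oracles.** An *operator call* returns $F(x)$. A *constraint call* takes $i\in[m]$, $x\in X$ and a vector $z$, and returns $y=\Pi_{Y_i}(z)$, $g_i(x,y)$ and $\nabla g_i(x,y)$. An iteration of PD-ConEx makes $\Theta(m)$ constraint calls.

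Operations on $X$ are not counted. We use projections onto $X$ and onto its intersection with a ball; the latter is a scalar search over projections onto $X$.

The method knows the constants in Assumptions 1–2 and an upper bound on $\|F\|$ and $|g_i|$, but not $\Lambda^*$. The notation $\widetilde O$ hides powers of logarithms of $m$, $1/\epsilon$ and the problem constants, including this upper bound. Nothing depends on the dimensions. We write
$$\bar M=M_g+\Big(L_g^{yx}+\sqrt{L_g^{xx}L_g^{yy}}\Big)D_y,\qquad\bar L=L_F+L_g^{xx}.$$

By passing to its affine hull, we may assume that $X$ has interior points. Part (b) of the next lemma is a form of the Baillon–Haddad inequality.

**Lemma 1.1.** (a) $\|\nabla_xg_i\|\le M_g$, and $\nabla_xg_i(x,\cdot)$ is $L_g^{yx}$-Lipschitz.

(b) If $f\in C^1(X)$ is convex and satisfies Assumption 2(b) with constant $L$, then
$$\|\nabla f(x)-\nabla f(x')\|^2\le L\langle\nabla f(x)-\nabla f(x'),x-x'\rangle\quad\forall x,x'\in X.$$

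*Proof.* (a) The first claim follows from Assumption 2(d). Integrating Assumption 2(c) along $[y',y]$ shows that $g_i(\cdot,y)-g_i(\cdot,y')$ is $L_g^{yx}\|y-y'\|$-Lipschitz, which gives the second.

(b) Both $f$ and $\frac L2\|\cdot\|^2-f$ are convex. If $f$ is $C^2$, then $\nabla f(x)-\nabla f(x')=H(x-x')$, where the averaged Hessian satisfies $0\preceq H\preceq LI$. The claim follows from $H^2\preceq LH$. Mollification extends it to general $f$ at interior points, and continuity extends it to $X$. ∎

## 2 The Randomized Constraint Dilation Method

Until Section 2.2 we work with a rescaled problem in which, for some $\beta,U\ge1$,
$$D_y,L_F,M_g,L_g^{yx}\le1,\qquad L_g^{yy}\le\beta,\qquad L_g^{xx}\le1/\beta,\qquad D_X,\|F\|,|g_i|\le U.\tag{2.1}$$
Fix $\sigma>0$ and $T\ge1$, and set
$$B=\max\{3,\lceil\beta/\sigma\rceil\},\qquad b_{\min}=\frac{\min\{1,\sigma\}}{250mTU},\qquad\ell=7+\log m.$$

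For each family, the method stores a multiplier $p_i>0$, an index $y_i\in Y_i$, an *anchor* $\bar y_i\in Y_i$ and a *mass* $b_i>0$. It also stores a center $c\in X$ and a quadratic $q$ with Hessian $\sigma I$. These define a model and a trust region:
$$\psi(u)=q(u)+\sum_ib_ig_i(u,\bar y_i),\qquad C=\{u\in X:\|u-c\|\le\sigma/2\}.$$
For $k\in[B]$, the *dilation* of $g_i$ about its anchor is
$$\hat g_i^k(x,y)=g_i(x,\bar y_i)+\frac Bk\Big[g_i\Big(x,\bar y_i+\frac kB(y-\bar y_i)\Big)-g_i(x,\bar y_i)\Big].\tag{2.2}$$
We also put
$$\varphi_i^k(x,y)=\hat g_i^k(x,y)-\frac\sigma2\|y-y_i\|^2,\qquad\phi_i^k(x)=\max_{y\in Y_i}\varphi_i^k(x,y),\tag{2.3}$$
and denote the maximizer by $y_i^k(x)$.

The dilation majorizes $g_i$ and has curvature at most $k\sigma$ in $y$. Hence $\phi_i^k$ can be evaluated with $\widetilde O(k)$ calls. However, the dilation may be nonconvex in $x$ and positive at feasible points. The anchor term of $\psi$ repairs both defects, provided the dilation receives weight at most $kb_i/B$. A large $k$ is therefore needed only when $b_i$ is about to grow by a large relative amount, which cannot happen often.

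Each iteration uses two subroutines.

**Allocation.** Find $k_i\in[B]$ with $\sum_ik_i=2m$, and numbers $w_i,\hat a>0$, such that
$$e^{-5/2}w_i\le p_i\exp(\phi_i^{k_i}(x)/\sigma)\le w_i\quad\forall x\in C,\tag{2.4a}$$
$$\hat aw_i\le k_ib_i/B\quad\text{if }k_i<B,\tag{2.4b}$$
$$\hat aw_i\ge e^{-4}k_ib_i/B\quad\text{if }k_i>1.\tag{2.4c}$$
Once $k_i$ is chosen, we write $\hat g_i,\varphi_i,\phi_i$ without the superscript.

**Local solution.** Given $\bar a$ and $\delta$, find $x\in C$ and pairs $(\lambda_i,y_i^+)$ with $y_i^+\in Y_i$ such that
$$e^{-3}w_i\le\lambda_i\le w_i,\tag{2.5a}$$
$$g_i(x,y)\le\sigma\log\frac{\lambda_i}{p_i}+\frac\sigma2\big(\|y-y_i\|^2-\|y-y_i^+\|^2\big)+\delta\quad\forall y\in Y_i,\tag{2.5b}$$
$$\lambda_i\hat g_i(x,y_i^+)\ge\sigma(\lambda_i-p_i),\tag{2.5c}$$
$$Q(u):=\langle\xi,u-x\rangle+\frac\sigma2\|u-x\|^2\ge-\delta\quad\forall u\in C,\tag{2.5d}$$
where $\xi=\nabla\psi(x)+\bar a\big[F(x)+\sum_i\lambda_i\nabla_x\hat g_i(x,y_i^+)\big]$.

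**Algorithm 1 (R-ConDil).** Given $x_0\in X$, set $c=c_0=x_0$, $q(u)=\frac\sigma2\|u-x_0\|^2$, $p_i=1/m$ and $b_i=b_{\min}$. Choose any $y_i=\bar y_i\in Y_i$. For $s=1,2,\dots$:

1. Compute an allocation and set $\bar a=\min\{1,\hat a,200/\sum_iw_i\}$.
2. Compute a local solution $x_s=x$, $(\lambda_i,y_i^+)$ with $\delta=\delta_s=\sigma/(8s^2)$.
3. Choose $\vartheta\in(0,1]$ so that $c_s=\Pi_X\big((1-\vartheta)c+\vartheta(x-\xi/\sigma)\big)$ lies in $C$, with $\|c_s-c\|=\sigma/2$ unless $\vartheta=1$. Set $a=a_s=\vartheta\bar a$.
4. Update simultaneously
$$c\leftarrow c_s,\qquad q\leftarrow q+a\langle F(x),\cdot-x\rangle,\qquad(p_i,y_i)\leftarrow(1-a)(p_i,y_i)+a(\lambda_i,y_i^+),$$
$$\bar y_i\leftarrow\frac{b_i\bar y_i+a\lambda_iy_i^+}{b_i+a\lambda_i},\qquad b_i\leftarrow b_i+a\lambda_i.$$
5. Let $A=\sum_{j\le s}a_j$ and $Z=\sum_ip_i+\frac14\sum_{j\le s}\|c_j-c_{j-1}\|^2$. If $A\ge T$ or $Z\ge8$, return $A$ and $\bar x=A^{-1}\sum_{j\le s}a_jx_j$.
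6. If $\sum_ib_i>B$, reset all $b_i\leftarrow b_{\min}$ and $q\leftarrow\frac\sigma2\|\cdot-c\|^2$.

The value $\vartheta$ in line 3 exists by the intermediate value theorem. The resets divide the run into *epochs*.

### 2.1 Convergence Analysis of the R-ConDil Method

We first show that the two subroutines are cheap. We then bound the error and the number of iterations.

**Lemma 2.1.** The dilations have the following properties.

(a) $\hat g_i^B=g_i$, and $0\le\hat g_i^k-\hat g_i^{k+1}\le\sigma/2$ for $k<B$.

(b) $\hat g_i^k$ is concave in $y$. Its $y$-gradient is $k\sigma$-Lipschitz in $y$ and $1$-Lipschitz in $x$. Its $x$-gradient has norm at most $2$ and is $1$-Lipschitz in $y$.

(c) Let $\nu\ge0$, and suppose that $k=B$ or $\nu\le kb_i/B$. Then $f=b_ig_i(\cdot,\bar y_i)+\nu\hat g_i^k(\cdot,y)$ is convex and satisfies Assumption 2(b) with constant $(b_i+\nu)/\beta$. Moreover,
$$f\le(b_i+\nu)\,g_i\Big(\cdot\,,\frac{b_i\bar y_i+\nu y}{b_i+\nu}\Big).$$

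*Proof.* Put $\alpha=k/B$. Then
$$\hat g_i^k(x,y)=g_i(x,\bar y_i)+\int_0^1\langle\nabla_yg_i(x,\bar y_i+t\alpha(y-\bar y_i)),y-\bar y_i\rangle\,dt.$$
The right side is nonincreasing in $\alpha$ by concavity, and is $\beta/2$-Lipschitz in $\alpha$. Since $\beta/B\le\sigma$, this proves (a). Part (b) follows by differentiating (2.2) and using Lemma 1.1(a).

For (c), write
$$f=(b_i+\nu-\nu/\alpha)\,g_i(\cdot,\bar y_i)+(\nu/\alpha)\,g_i(\cdot,\bar y_i+\alpha(y-\bar y_i)).$$
The coefficients are nonnegative and sum to $b_i+\nu$. This gives convexity and smoothness. Jensen's inequality in $y$ gives the upper bound. ∎

By (b), $\phi_i^k$ is $2$-Lipschitz. Since $\varphi_i^k(x,\cdot)$ is $\sigma$-strongly concave, $y_i^k(\cdot)$ is $1/\sigma$-Lipschitz.

**Lemma 2.2.** Given $x\in X$, $k\in[B]$ and $\zeta\in(0,\frac12]$, we can find $y^+\in Y_i$ satisfying
$$\|y^+-y_i^k(x)\|\le\zeta,\qquad\varphi_i^k(x,y^+)\ge\phi_i^k(x)-\sigma\zeta$$
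with $O(k\log(k/\zeta))$ constraint calls.

*Proof.* Starting at $z_0=y_i$, iterate
$$z_{j+1}=\Pi_{Y_i}\Big(\frac{y_i+kz_j+\nabla_y\hat g_i^k(x,z_j)/\sigma}{k+1}\Big).$$
This is a proximal gradient step. With $y^\circ=y_i^k(x)$, Lemma 2.1(b) and the three-point inequality give
$$0\le\phi_i^k(x)-\varphi_i^k(x,z_{j+1})\le\frac{k\sigma}2\|y^\circ-z_j\|^2-\frac{(k+1)\sigma}2\|y^\circ-z_{j+1}\|^2.$$
Hence $\|y^\circ-z_j\|^2\le(k/(k+1))^j$, and both claims follow. ∎

**Lemma 2.3.** An allocation can be computed with $\widetilde O(m)$ constraint calls.

*Proof.* Define $\chi_i(k)=\log(p_i/(kb_i))+\phi_i^k(c)/\sigma$. Lemma 2.1(a) gives
$$0\le\chi_i(k)-\chi_i(k+1)\le\tfrac12+\log2\le\tfrac32.$$
By Lemma 2.2, $\widetilde O(k)$ calls produce an estimate $\tilde\chi_i(k)\in[\chi_i(k),\chi_i(k)+\frac12]$.

*Testing a level.* Let $K=\min\{B,2m+1\}$ and fix an integer $\theta$. Call $k\in[K]$ *good* for $i$ if $k=K$ or $\tilde\chi_i(k)\le\theta$. Doubling followed by bisection finds a good $k$ such that either $k=1$ or $k-1$ is not good. This costs $\widetilde O(k)$ calls and does not require $\tilde\chi_i$ to be monotone. The result satisfies
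$$k<K\ \Rightarrow\ \chi_i(k)\le\theta,\qquad k>1\ \Rightarrow\ \chi_i(k)>\theta-2.\tag{2.6}$$

Start from the vector $(1,\dots,1)$ and replace its entries by these values one at a time. If the sum exceeds $2m$, stop and call $\theta$ *low*. Otherwise call $\theta$ *high*. The final sum is at most $2m+K$, so the test costs $\widetilde O(m)$ calls.

*Searching over levels.* The level $\lceil\max_i\tilde\chi_i(1)\rceil$ is high. At the level $\lfloor\min_i\tilde\chi_i(1)\rfloor-2B$, only $K\ge3$ is good, so this level is low.

The distance between these levels is polynomially bounded. Indeed, $b_{\min}\le b_i\le B$, $|\phi_i^1(c)|\le U+B\sigma$ and $p_i\le8$. Also, (2.5b) with $y=y_i$ and concavity of the logarithm show that an earlier iteration $j$ lowered $\log p_i$ by at most $a_j(1+U/\sigma)$. Thus $\log p_i\ge-\log m-T(1+U/\sigma)$.

Bisection therefore finds, in $\widetilde O(1)$ tests, a high level $\theta$ and a low level $\theta-1$. Let $k^{\rm hi}$ and $k^{\rm lo}$ be their vectors.

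*Choosing the allocation.* Take integers $k_i$ with
$$k_i^{\rm hi}\le k_i\le\max\{k_i^{\rm hi},k_i^{\rm lo}\},\qquad\sum_ik_i=2m.$$
If $k_i<B$, then $k_i^{\rm hi}<K$, so (2.6) and monotonicity give $\chi_i(k_i)\le\theta$. If $k_i>1$, they give $\chi_i(k_i)>\theta-3$. Set
$$w_i=k_ib_ie^{1+\tilde\chi_i(k_i)},\qquad\hat a=e^{-\theta-3/2}/B.$$
Then (2.4b) and (2.4c) hold. Property (2.4a) follows from $|\phi_i(x)-\phi_i(c)|\le\sigma$ on $C$. ∎

**Lemma 2.4.** Let $\bar a$ be as in line 1 and let $0<\delta\le\sigma$. There is a randomized procedure that terminates almost surely and returns a local solution. In expectation it uses $\widetilde O(m+\sigma^{-2})$ constraint calls and $\widetilde O(1+\sigma^{-1})$ operator calls. The dependence on $1/\delta$ is logarithmic.

The proof is in the Appendix. The rest of this subsection uses only (2.4) and (2.5), so its error bounds and iteration count hold for every outcome of the random choices.

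For $u\in\widetilde X$, define
$$\Psi=\min_{v\in X}\Big\{\psi(v)-\frac\sigma2\|v-c\|^2\Big\},\qquad\mathcal E(u)=q(u)-\Psi.$$
Feasibility gives $\psi(u)\le q(u)$, so
$$\mathcal E(u)\ge\frac\sigma2\|u-c\|^2.\tag{2.7}$$

**Lemma 2.5.** Let primes denote values after line 4. For all $u\in\widetilde X$ and $y\in Y_i$,
$$\mathcal E'(u)+\sigma Z'\le\mathcal E(u)+\sigma Z-a\langle F(x),x-u\rangle+2\delta,\tag{2.8}$$
$$ag_i(x,y)\le\sigma\log\frac{p_i'}{p_i}+\frac\sigma2\big(\|y-y_i\|^2-\|y-y_i'\|^2\big)+\delta.\tag{2.9}$$

*Proof.* Multiply (2.5b) by $a\le1$. Concavity of the logarithm and convexity of the squared norm then give (2.9).

For (2.8), put $f(v)=\langle F(x),v-x\rangle+\sum_i\lambda_i\hat g_i(v,y_i^+)$. By (2.4b) and (2.5a), Lemma 2.1(c) applies with $\nu=a\lambda_i$ and with $\nu=\bar a\lambda_i$. The first choice gives $\psi'\ge\psi+af$. The second shows that $\psi+\bar af$ is $\sigma$-strongly convex. Its gradient at $x$ is $\xi$, so
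$$\psi(v)+\bar af(v)\ge\psi(x)+\bar af(x)+Q(v).$$

Let $P(v)=\vartheta Q(v)+(1-\vartheta)\frac\sigma2\|v-c\|^2$. Since $\psi+af=\vartheta(\psi+\bar af)+(1-\vartheta)\psi$, the definition of $\Psi$ yields
$$\psi'(v)\ge\Psi+af(x)+\frac{\vartheta\sigma}2\|x-c\|^2+P(v).\tag{2.10}$$

By line 3, $c'$ minimizes $P$ over $X$. It also minimizes $Q$ over $C$, because either $\vartheta=1$ or $\|c'-c\|=\sigma/2$. Strong convexity, $Q(x)=0$ and (2.5d) give $\frac\sigma2\|x-c'\|^2\le\delta$. Consequently,
$$\frac\sigma2\|x-c\|^2\ge\frac\sigma4\|c'-c\|^2-\delta,\qquad P(v)\ge-\vartheta\delta+(1-\vartheta)\frac\sigma2\|c'-c\|^2+\frac\sigma2\|v-c'\|^2.$$
By (2.5c), $af(x)\ge\sigma\sum_i(p_i'-p_i)$. Substituting these three bounds into (2.10) gives $\Psi'\ge\Psi+\sigma(Z'-Z)-2\delta$. Together with the update of $q$, this is (2.8). ∎

**Proposition 2.6.** Algorithm 1 stops after $\widetilde O(T+B+\sigma^{-2})$ iterations. At termination, $A\operatorname{Viol}(\bar x)\le\sigma\ell$ and
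$$\sum_sa_s\langle F(x_s),x_s-u\rangle\le\sigma\Big(\frac12\|u-x_0\|^2+2-Z\Big)\quad\forall u\in\widetilde X.\tag{2.11}$$

*Proof.* Let $W=\sum_ip_i$. Each iteration starts with $W<8$ and $A<T$, and it satisfies $a\sum_i\lambda_i\le200$. Thus $W\le208$ and $A\le T+1$ throughout.

*Number of epochs.* An iteration adds mass $a\sum_i\lambda_i=W'-W+aW$. The total mass added is therefore at most $216+8T$. A completed epoch adds at least $B-1$, so the number $E$ of epochs satisfies
$$E\le1+\frac{216+8T}{B-1}\le113T.\tag{2.12}$$

*Number of iterations.* Each iteration belongs to at least one of four types.

1. $\vartheta<1$. The second sum in $Z$, including its factor $\frac14$, grows by $\sigma^2/16$. This happens at most $1+128/\sigma^2$ times.
2. $a=1$. This happens at most $T+1$ times.
3. $a=200/\sum_iw_i$. Then $W'\ge200e^{-3}>8$, and the algorithm stops.
4. $a=\hat a$.

In an iteration of type 4, (2.4c) and (2.5a) give $b_i'/b_i\ge1+e^{-7}k_i/B$ whenever $k_i>1$. These $k_i$ sum to at least $m$, so $\sum_i\log b_i$ grows by at least $e^{-7}m/(2B)$. Within an epoch, each $b_i$ increases and stays in $[b_{\min},B+200]$. An epoch thus contains $\widetilde O(B)$ iterations of type 4. By (2.12), there are $\widetilde O(B+T)$ of them in total.

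*Accuracy.* At the start of each epoch, $\mathcal E(u)\le\frac\sigma2\|u-c\|^2+mb_{\min}U$. By (2.7), a reset therefore raises $\mathcal E(u)$ by at most $mb_{\min}U$. Initially $Z=1$, and we have $Emb_{\min}U\le\sigma/2$ and $2\sum_s\delta_s\le\sigma/2$. Summing (2.8) and using $\mathcal E\ge0$ proves (2.11).

Finally, summing (2.9) and using convexity gives
$$Ag_i(\bar x,y)\le\sigma\big(\log(208m)+\tfrac12+\tfrac14\big)\le\sigma\ell.\qquad∎$$

### 2.2 Parameter Policies for the Two Settings

We now return to the original scale.

**Corollary 2.7.** Suppose Assumptions 1–2 hold. Given $x_0\in X$, $R>0$, $\rho\ge1$ and $\hat\epsilon>0$, put
$$\kappa=1+\frac{\bar MR+\bar LR^2}{\hat\epsilon},\qquad\kappa_y=\frac{L_g^{yy}D_y^2}{\hat\epsilon}.$$
There is a procedure $\mathcal A(x_0,R,\rho,\hat\epsilon)$ that returns $\bar x\in X$ and $t>0$ with $t\operatorname{Viol}(\bar x)\le\hat\epsilon$ and, for all $u\in\widetilde X$,
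$$t\big[\langle F(u),\bar x-u\rangle+\mu_F\|\bar x-u\|^2\big]\le\frac{\rho\hat\epsilon}\ell\Big(\frac{\|u-x_0\|^2}{2R^2}+2-8\cdot\mathbf 1_{t<1}\Big).\tag{2.13}$$
Its expected numbers of constraint and operator calls are, respectively,
$$\widetilde O\big(\sqrt m\,\kappa+m\kappa^{2/3}+m\sqrt{\kappa_y}\big)\quad\text{and}\quad\widetilde O\big(\kappa+\sqrt{\kappa_y}\big).\tag{2.14}$$

*Proof.* Let $\mathcal L=\kappa\hat\epsilon$. On $X/R$ and $Y_i/D_y$, consider the constraints $g_i(Rx,D_yy)/\mathcal L$ and the operator $RF(Rx)/(\rho\mathcal L)$. They satisfy (2.1) with $\beta=\max\{1,\kappa_y/\kappa\}$ and a polynomially bounded $U$. In particular, the condition on $L_g^{xx}$ follows from $L_g^{xx}R^2\le\mathcal L$ and $L_g^{xx}L_g^{yy}R^2D_y^2\le\mathcal L^2$.

Run Algorithm 1 on this problem with
$$\sigma=\max\big\{m^{-1/2},\kappa^{-1/3},\sqrt{\beta/\kappa}\big\},\qquad T=\sigma\kappa\ell,$$
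and set $t=A/T$. If $t<1$, then $Z\ge8$. Proposition 2.6, the $\mu_F$-monotonicity of $F$ and Jensen's inequality now give both error bounds.

Our choice ensures $\sigma^{-2}\le\min\{m,\sigma\kappa\}$ and $B\le3+\sigma\kappa$. Hence there are $\widetilde O(\sigma\kappa)$ iterations. By Lemmas 2.3 and 2.4, they use $\widetilde O(m\sigma\kappa)$ constraint calls and $\widetilde O(\kappa+\sigma\kappa)$ operator calls. This gives (2.14). ∎

When $t<1$, inequality (2.13) can certify a negative gap. We use this to avoid any assumption on multipliers.

**Theorem 2.8 (Monotone case).** Suppose Assumptions 1–2 hold. There is a randomized method that returns an $\epsilon$-solution with probability one. Its expected cost is (2.14) with
$$\kappa=1+\frac{\bar MD_X+\bar LD_X^2}\epsilon,\qquad\kappa_y=\frac{L_g^{yy}D_y^2}\epsilon.$$
For fixed problem constants, it uses $\widetilde O(\sqrt m/\epsilon+m/\epsilon^{2/3})$ constraint calls and $\widetilde O(1/\epsilon)$ operator calls.

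*Proof.* Put $\hat\epsilon=\epsilon/2$. Run $\mathcal A(x_0,D_X,\rho,\hat\epsilon)$ for $\rho=1,2,4,\dots$ until $t\ge1$. For every $u\in\widetilde X$, (2.13) gives
$$t\langle F(u),\bar x-u\rangle\le\begin{cases}2.5\,\rho\hat\epsilon/\ell,&t\ge1,\\-5.5\,\rho\hat\epsilon/\ell,&t<1.\end{cases}$$
In the second case, the left side is at least $-D_X\max_X\|F\|$. That case is therefore impossible for large $\rho$, and only logarithmically many runs are made.

If the first run has $t\ge1$, its output is an $\epsilon$-solution. Otherwise, let $(\bar x,t)$ and $(\bar x^-,t^-)$ be the last two outputs, obtained with $\rho$ and $\rho/2$. Return
$$\hat x=\frac{t\bar x+t^-\bar x^-}{t+t^-}.$$
For every $u\in\widetilde X$,
$$(t+t^-)\langle F(u),\hat x-u\rangle\le(2.5-2.75)\rho\hat\epsilon/\ell<0.$$
By convexity, $\operatorname{Viol}(\hat x)\le2\hat\epsilon/(t+t^-)\le\epsilon$. ∎

**Remark.** Suppose $x=(u,v)$ and $F=(\nabla_uf,-\nabla_vf)$ for a convex–concave $f$. The quantity $f(u_s,v)-f(u,v_s)$ is convex in $x_s$ and at most $\langle F(x_s),x_s-x\rangle$. Starting from (2.11), the same proof gives $f(\hat u,v)-f(u,\hat v)\le\epsilon$ for all feasible $(u,v)$. Theorem 2.8 thus also covers the smooth saddle-point problems with coupling constraints of [1, Section 3].

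**Theorem 2.9 (Strongly monotone case).** Suppose Assumptions 1–3 hold, $\mu_F>0$ and $0<\epsilon\le\mu_FD_X^2$. There is a randomized method that, without knowing $\Lambda^*$, returns an $\epsilon$-solution with probability one. Its expected cost is (2.14) with
$$\kappa=1+(1+\Lambda^*)\Big(\frac{\bar M}{\sqrt{\mu_F\epsilon}}+\frac{\bar L}{\mu_F}\Big),\qquad\kappa_y=\frac{(1+\Lambda^*)L_g^{yy}D_y^2}\epsilon.$$
For fixed problem constants, it uses $\widetilde O(m/\sqrt\epsilon)$ constraint calls and $\widetilde O(1/\sqrt\epsilon)$ operator calls. If $L_g^{yy}=0$, the constraint count is $\widetilde O(\sqrt{m/\epsilon}+m/\epsilon^{1/3})$.

*Proof.* Let $R_j=2^{-j}D_X$, and let $J\ge0$ be the first index with $\mu_FR_J^2\le\epsilon$. Then $\mu_FR_J^2\ge\epsilon/4$. For a given $\rho$, start at any $x^0\in X$ and compute
$$(x^{j+1},t_j)=\mathcal A\big(x^j,R_j,\rho,\mu_FR_j^2/(2\rho)\big),\qquad j=0,\dots,J.$$
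Accept $x^{J+1}$ if $t_J\ge1$ and $\|x^{J+1}-x^J\|\le2R_J$. Try $\rho=1,2,4,\dots$ until a point is accepted.

An accepted point $\hat x$ has $\operatorname{Viol}(\hat x)\le\epsilon/2$. Since $\ell\ge7$, inequality (2.13) gives
$$\langle F(u),\hat x-u\rangle+\mu_F\|\hat x-u\|^2\le\frac{\mu_F}{14}\Big(\frac12\|u-x^J\|^2+2R_J^2\Big)\le\frac{\mu_F}{14}\big(\|u-\hat x\|^2+6R_J^2\big).$$
Hence $\operatorname{Gap}(\hat x)\le\epsilon$.

Now let $\rho\ge\ell\Lambda^*$, and suppose $\|x^j-x^*\|\le R_j$, which holds for $j=0$. Assumption 3 and the violation bound give
$$t_j\langle F(x^*),x^{j+1}-x^*\rangle\ge-\frac{\mu_FR_j^2}{2\ell}.$$
Taking $u=x^*$ in (2.13), we obtain
$$t_j\|x^{j+1}-x^*\|^2\le\frac{R_j^2}{2\ell}\big(3.5-8\cdot\mathbf 1_{t_j<1}\big).$$
This forces $t_j\ge1$ and $\|x^{j+1}-x^*\|\le R_{j+1}$. By induction, the final point is accepted.

Every value tried therefore satisfies $\rho\le2\ell(1+\Lambda^*)$. There are $\widetilde O(1)$ runs of $\mathcal A$, each with $\mu_FR_j^2\ge\epsilon/4$. Corollary 2.7 gives the stated cost. ∎

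## 3 Lower Complexity Bounds

In this section, an algorithm knows $X$ and $F$, and learns about $g_i$ and $Y_i$ through constraint calls. Its queries and other computations are unrestricted. It must return an $\epsilon$-solution with probability at least $2/3$ on every instance, in every dimension, within $\mathcal Q$ calls. By Markov's inequality, the randomized bounds also apply to the expected cost of methods that are always correct.

We assume that $m\ge2$ and that $\epsilon$ is below a small absolute constant. All hard instances satisfy Assumptions 1–3. Their problem constants, including $\Lambda^*$, $\|F\|$ and $|g_i|$, are bounded by absolute constants.

The first two theorems use a common chain. For orthonormal $u_0,\dots,u_N\in\mathbb R^n$, with $u_0$ fixed, put
$$a=(N+1)^{-1/2},\qquad d_j=\tfrac12(u_{j-1}-u_j),\qquad X=\{x:\|x\|\le1,\ \langle u_0,x\rangle\ge a\}.$$
Then $\sum_j\langle d_j,x\rangle^2\le\|x\|^2$. The unit vector $x^*=a\sum_{j=0}^Nu_j$ lies in $X$ and is orthogonal to every $d_j$. Telescoping and Cauchy–Schwarz give
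$$x\in X,\ \langle u_N,x\rangle\le\frac a2\quad\Longrightarrow\quad\sum_{j=1}^N[\langle d_j,x\rangle]_+^2\ge\frac{a^2}{16N}\ge\frac1{36N^2}.\tag{3.1}$$

### 3.1 Deterministic Methods

**Theorem 3.1.** Every deterministic algorithm needs $\mathcal Q=\Omega(m/\epsilon)$, even if $F=0$, each $g_i$ is bilinear and each $Y_i$ is the unit ball.

*Proof.* Let $N=\lfloor1/(10\epsilon)\rfloor$ and suppose $\mathcal Q\le N\lfloor m/2\rfloor$. Pad the run and divide it into $N$ phases of $\lfloor m/2\rfloor$ calls. Let $S_j$ be the set of families not called in phase $j$. We construct
$$g_i(x,y)=\sum_{j:\,i\in S_j}\langle v_j,y\rangle\langle d_j,x\rangle$$
with orthonormal $v_1,\dots,v_N$.

During phase $j$, answer using only the terms with index less than $j$. At the end of the phase, choose $u_j$ and $v_j$ orthogonal to their predecessors and to all points evaluated so far. Choose $u_N$ orthogonal to the output $\hat x$ as well.

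These answers agree with the final instance. Term $j$ is absent from the families called in phase $j$, and all later terms vanish with their gradients at the points evaluated in that phase.

The point $x^*$ is feasible. Since $|S_j|\ge m/2$, (3.1) gives
$$\operatorname{Viol}(\hat x)^2\ge\frac1m\sum_i\sum_{j:\,i\in S_j}\langle d_j,\hat x\rangle^2\ge\frac1{72N^2}>\epsilon^2.\qquad∎$$

### 3.2 Randomized Methods

**Theorem 3.2.** For problems with $L_g^{yy}=0$, every randomized algorithm needs

(a) $\mathcal Q=\Omega(\sqrt m/\epsilon+m/\epsilon^{2/3})$ if $\mu_F=0$;

(b) $\mathcal Q=\Omega(\sqrt{m/\epsilon}+m/\epsilon^{1/3})$ if $\mu_F=1$.

*Proof.* (a) Set
$$N=\big\lfloor\max\{(8\epsilon)^{-2/3},(8\epsilon\sqrt m)^{-1}\}\big\rfloor\ge16,\qquad\delta=\frac\epsilon{4\sqrt N}.$$
Then $N\sqrt{\min\{m,N\}}\le1/(8\epsilon)$. We show that $\mathcal Q\le N(m-1)/8$ calls do not suffice.

*The instance.* Draw $u_1,\dots,u_N$ as a uniformly random orthonormal system orthogonal to $u_0$. Independently, put $\iota_0=1$ and draw each label $\iota_j$ uniformly from $[m]\setminus\{\iota_{j-1}\}$. For $0\le J\le N$, define
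$$h_i^J(x)=\Big(\sum_{j=1}^N\max\big\{\mathbf 1_{\{j\le J,\ \iota_j=i\}}\langle d_j,x\rangle,\ \delta\|x\|\big\}^2\Big)^{1/2}.$$
These functions are convex and positively homogeneous, with $h_i^J\le h_i^N\le2\|\cdot\|$. Let $Y_i$ be the compact convex set with support function $h_i^N$, and take
$$F=0,\qquad g_i(x,y)=\langle x,y\rangle-\epsilon/4.$$
The point $x^*$ is feasible, since $h_i^N(x^*)=\epsilon/4$. At most $\min\{m,N\}$ labels occur among $\iota_1,\dots,\iota_N$, so (3.1) shows that
$$\langle u_N,x\rangle\le\frac a2\quad\Longrightarrow\quad\operatorname{Viol}(x)\ge\frac1{6N\sqrt{\min\{m,N\}}}-\frac\epsilon4>\epsilon.\tag{3.2}$$
The only informative part of a call is $\Pi_{Y_i}(z)$. By Moreau's identity, it equals $z-\operatorname{prox}_{h_i^N}(z)$.

*A simulated oracle.* Start with $J=0$. On a call to family $i$, first increase $J$ by one if $J<N$ and $i=\iota_{J+1}$. Then answer using $h_i^J$ in place of $h_i^N$. Consecutive labels differ, so at the time of the answer either $J=N$ or $i\ne\iota_{J+1}$.

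Let $S=\operatorname{span}(z,u_0,\dots,u_J)$. Projecting onto $S$ increases neither $h_i^J$ nor the distance to $z$, so $\operatorname{prox}_{h_i^J}(z)\in S$. Suppose that
$$\|\Pi_Su_j\|\le\delta\quad\text{for all }j>J.\tag{3.3}$$
Then $h_i^N=h_i^J$ on $S$. Indeed, $d_{J+1}$ does not appear in family $i$, and $|\langle d_j,x\rangle|\le\delta\|x\|$ for $x\in S$ and $j\ge J+2$. Since $h_i^N\ge h_i^J$ everywhere, the two proximal points coincide, and the simulated answer is correct.

In the simulation, we may delay drawing $u_j$ until $J$ reaches $j$. Hence $\mathbb E\|\Pi_Su_j\|^2\le1/(n-N)$ for $j>J$, conditionally on the past. For large $n$, Markov's inequality and a union bound show that, with probability at least $0.9$, (3.3) holds at every call and also with the output $\hat x$ in place of $z$.

*Progress is slow.* Fix the algorithm's random seed and the history up to reaching a value $J<N$. Until $J$ increases, the answers do not depend on $\iota_{J+1}$, which is uniform over $m-1$ values. The next increase therefore takes at least $(m-1)/2$ calls with conditional probability at least $1/2$.

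To reach $N$ within $\mathcal Q$ calls, at most $N/4$ of the $N$ waiting times can be this long. Comparison with a binomial variable and Hoeffding's inequality bound this probability by $e^{-N/8}\le e^{-2}$.

If $J<N$ at the end and (3.3) always holds, then $\langle u_N,\hat x\rangle\le\delta\le a/2$. By (3.2), the probability that $\operatorname{Viol}(\hat x)\le\epsilon$ is at most $0.1+e^{-2}<2/3$.

(b) Take the instance of (a) for accuracy $2\sqrt\epsilon$. Replace $X$ by $\sqrt\epsilon X$, replace $g_i$ by $\sqrt\epsilon\,g_i(x/\sqrt\epsilon,y)-\epsilon$, and let $F(x)=x$.

The point $\sqrt\epsilon x^*$ is feasible with slack $\epsilon$, and $0\le\frac12\|x\|^2\le\epsilon/2$ on the new domain. Slater's bound for minimizing $\frac12\|x\|^2$ gives Assumption 3 with $\Lambda^*=1/2$. A point with violation at most $\epsilon$ rescales to a point with violation at most $2\sqrt\epsilon$ in the original instance. The claim follows from (a). ∎

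**Theorem 3.3.** For problems with $\mu_F=1$ and $L_g^{yy}\le4$, every randomized algorithm needs $\mathcal Q=\Omega(m/\sqrt\epsilon)$, even if each $Y_i$ is the unit ball.

*Proof.* Let $X=[0,1]$ and $F(x)=1+x$. Let $N$ be the largest integer with $\Delta:=1/(8(N+1)^2)>2\epsilon$. Put
$$a=(N+1)^{-1/2},\qquad\delta=\frac a{2(N+1)},\qquad h(t)=\tfrac12[|t|-\delta]_+^2.$$
Independently for each $i$, draw uniformly random orthonormal vectors $v_{i1},\dots,v_{iN}$. Write $y_{(j)}=\langle v_{ij},y\rangle$ for $j\in[N]$, with $y_{(0)}=a$ and $y_{(N+1)}=0$. The *null* instance has
$$g_i(x,y)=\Delta-x-\sum_{j=1}^{N+1}h\big(y_{(j-1)}-y_{(j)}\big).$$
The *alternative* instance omits the last summand in one uniformly random family $I$.

In the null instance, Jensen's inequality shows that the sum is at least $(N+1)h(2\delta)=\Delta$. Thus $\widetilde X=[0,1]$, and every $\epsilon$-solution satisfies $x\le\epsilon$.

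In the alternative instance, the shortened sum vanishes at $y=a\sum_jv_{Ij}$. Thus $\widetilde X=[\Delta,1]$, and every $\epsilon$-solution satisfies $x\ge\Delta-\epsilon>\epsilon$. Both instances satisfy Assumption 3 with $\Lambda^*=2$.

Simulate the oracle by answering the $l$-th call to each family with the first $\min\{l,N+1\}$ summands. For $l\le N$, the vectors $v_{il},\dots,v_{iN}$ have not been used before this call. In large dimension, with probability at least $0.9$, all such calls satisfy $|y_{(j)}|\le\delta/2$ for $j\ge l$. The omitted summands then vanish with their gradients.

On this event, the simulation agrees with the null instance. It also agrees with the alternative if family $I$ receives at most $N$ calls. The simulation is independent of $I$, so for $\mathcal Q\le mN/10$ this last condition fails with probability at most $0.1$.

The outputs on the two instances therefore coincide with probability at least $0.8$. Their sets of $\epsilon$-solutions are disjoint, so the success probabilities sum to at most $1.2<4/3$. ∎

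## 4 Conclusion

For $m\ge2$ smooth semi-infinite constraints, the randomized constraint complexity is $\widetilde\Theta(\sqrt m/\epsilon+m/\epsilon^{2/3})$ for monotone VIs and $\widetilde\Theta(m/\sqrt\epsilon)$ for strongly monotone VIs. Both bounds improve polynomially on PD-ConEx, and the first cannot be attained deterministically.

These are oracle bounds. R-ConDil has nested loops and large constants, projects onto a trust region at each inner step, and has not been tested numerically. We do not treat the nonsmooth terms considered in [1]. Our upper bounds remain valid under strong concavity in $y$, but we do not claim that they are optimal there. Finally, Theorem 3.2 relies on accessing $Y_i$ through projections, and we do not know whether it holds when every $Y_i$ is a Euclidean ball.

## 5 Appendix

### 5.1 Proof of Lemma 2.4

**The local problem.** Fix an outer iteration. Put $\nu_i=\bar aw_i$, so that $\sum_i\nu_i\le200$, and recall that $\sum_ib_i\le B$. Let $V_i=(0,w_i]\times Y_i$ and $v_i^0=(p_i,y_i)$. For $v=(\lambda,y)$ and $\tilde v=(\tilde\lambda,\tilde y)$, define
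$$D(v,\tilde v)=\lambda\log\frac\lambda{\tilde\lambda}-\lambda+\tilde\lambda+\frac\lambda2\|y-\tilde y\|^2,$$
$$h_i(x,v)=\lambda\hat g_i(x,y)-\sigma D(v,v_i^0),\qquad H_i(x,v)=b_ig_i(x,\bar y_i)+\bar ah_i(x,v).$$

In the coordinates $(\lambda,\upsilon)=(\lambda,\lambda y)$, the set $V_i$ is convex and $\lambda\hat g_i(x,y)$ is concave. Moreover, $D$ is the Bregman divergence of $\lambda\log\lambda+\|\upsilon\|^2/(2\lambda)$. The three-point inequality therefore applies. If $J_0$ is concave in these coordinates and $v'$ maximizes $J=J_0-\sum_l\tau_lD(\cdot,v^l)$ over $V_i$, where $\tau_l\ge0$, then
$$J(v)\le J(v')-\Big(\sum_l\tau_l\Big)D(v,v')\quad\forall v\in V_i.\tag{5.1}$$

By (2.4b) and Lemma 2.1(c), $H_i(\cdot,v)$ is convex for $v\in V_i$, and Lemma 1.1(b) applies to it with constant $(b_i+\nu_i)/\beta$. By Lemma 2.1(b),
$$\|\nabla_xH_i(x,v)-\nabla_xH_i(x,\tilde v)\|\le\bar a\big(2|\lambda-\tilde\lambda|+\lambda\|y-\tilde y\|\big).\tag{5.2}$$
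On $V_i$, the entropy part of $D$ is at least $(\lambda-\tilde\lambda)^2/(2w_i)$. The square of the right side of (5.2) is therefore at most $10\nu_i\bar aD(v,\tilde v)$.

For $x\in C$, the maximizer of $h_i(x,\cdot)$ is $\hat v_i(x)=(p_ie^{\phi_i(x)/\sigma},y_i^{k_i}(x))$. It lies in $V_i$ by (2.4a). The operator
$$G(x)=\bar aF(x)+\nabla q(x)+\sum_i\nabla_xH_i(x,\hat v_i(x))$$
is continuous on the compact convex set $C$. Hence some $x^\circ\in C$ satisfies $\langle G(x^\circ),u-x^\circ\rangle\ge0$ for all $u\in C$. Write
$$G^\circ=G(x^\circ),\qquad v_i^\circ=\hat v_i(x^\circ),\qquad\gamma_i^\circ=\nabla_xH_i(x^\circ,v_i^\circ).$$

**The inner iteration.** Set
$$L_i=\frac{3(b_i+\nu_i)}\beta+\frac{30\nu_i}\sigma,\qquad n_i=k_i+\frac{L_i}\sigma,\qquad N=\Big(1+\frac1\sigma\Big)^2+\sum_in_i,$$
$$\pi_i=\frac{n_i}{\sum_jn_j},\qquad\eta=\frac1{100\sigma N},\qquad\pi_0=5(1+\sigma)\eta\le\frac1{20}.$$
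Since $\sum_ik_i=2m$ and $B\le3+\beta/\sigma$, we have $N=O(m+\sigma^{-2})$.

The state consists of points $x,z\in C$, pairs $v_i\in V_i$ and vectors $\gamma_i$. Initially $x=z=c$, $v_i=(w_i,y_i)$ and $\gamma_i=0$.

Given $v_i=(\tilde\lambda,\tilde y)$, let $l_i$ be the linearization of $\hat g_i(x,\cdot)$ at $\tilde y$. Define
$$v_i'=\operatorname*{argmax}_{v=(\lambda,y)\in V_i}\big\{\lambda l_i(y)-\sigma D(v,v_i^0)-\sigma n_iD(v,v_i)\big\},\qquad\gamma_i'=\nabla_xH_i(x,v_i').\tag{5.3}$$
Computing these takes $O(1)$ constraint calls, because $v_i'=(\lambda',y')$ is given by
$$y'=\Pi_{Y_i}\Big(\frac{y_i+n_i\tilde y+\nabla l_i/\sigma}{n_i+1}\Big),\qquad\lambda'=\min\Big\{w_i,\big(p_i\tilde\lambda^{n_i}e^{\varrho}\big)^{1/(n_i+1)}\Big\},$$
where $\varrho=l_i(y')/\sigma-\frac12\|y'-y_i\|^2-\frac{n_i}2\|y'-\tilde y\|^2$.

In one step, draw $i\in[m]$ with probability $\pi_i$ and, independently, $\omega\sim\operatorname{Bernoulli}(\pi_0)$. Compute (5.3) for this $i$ only, and set
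$$d=\nabla q(x)+\sum_j\gamma_j+\frac{\gamma_i'-\gamma_i}{\pi_i}+\bar a\Big[F(z)+\frac\omega{\pi_0}(F(x)-F(z))\Big]+\frac{\pi_0}\eta(x-z).$$
If $\omega=1$, replace $z$ by $x$. Then replace $x$ by $\Pi_C(x-\eta d)$ and $(v_i,\gamma_i)$ by $(v_i',\gamma_i')$. The value $F(z)$ is stored, so a step calls the operator only when $\omega=1$.

**Blockwise estimates.** Put $r=x-x^\circ$. We claim that for every $i$ there is $E_i\ge0$ with
$$\langle\gamma_i'-\gamma_i^\circ,r\rangle\ge E_i+\bar a\sigma\big[(n_i+1)D(v_i^\circ,v_i')-n_iD(v_i^\circ,v_i)\big],\tag{5.4}$$
$$\|\gamma_i'-\gamma_i^\circ\|^2\le L_iE_i.\tag{5.5}$$

Since $n_i\ge k_i$, Lemma 2.1(b) gives $0\le\lambda(l_i(y)-\hat g_i(x,y))\le\sigma n_iD(v,v_i)$. Applying (5.1) to (5.3), and then to $h_i(x^\circ,\cdot)$, yields
$$h_i(x,v_i')-h_i(x,v_i^\circ)\ge\sigma\big[(n_i+1)D(v_i^\circ,v_i')-n_iD(v_i^\circ,v_i)\big],$$
$$h_i(x^\circ,v_i^\circ)-h_i(x^\circ,v_i')\ge\sigma D(v_i',v_i^\circ).$$

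Let $f_1=H_i(\cdot,v_i')$ and $f_2=H_i(\cdot,v_i^\circ)$, and define the nonnegative numbers
$$e_1=f_1(x^\circ)-f_1(x)+\langle\gamma_i',r\rangle,\qquad e_2=f_2(x)-f_2(x^\circ)-\langle\gamma_i^\circ,r\rangle.$$
Then
$$\langle\gamma_i'-\gamma_i^\circ,r\rangle=e_1+e_2+[f_1(x)-f_2(x)]+[f_2(x^\circ)-f_1(x^\circ)].$$
This proves (5.4) with $E_i=e_1+e_2+\bar a\sigma D(v_i',v_i^\circ)$.

For (5.5), let $\check x=(x+x^\circ)/2$. Convexity on the two halves of the segment gives
$$e_1\ge\langle\nabla f_1(x)-\nabla f_1(\check x),x-\check x\rangle,\qquad e_2\ge\langle\nabla f_2(\check x)-\nabla f_2(x^\circ),\check x-x^\circ\rangle.$$
Now split
$$\gamma_i'-\gamma_i^\circ=[\nabla f_1(x)-\nabla f_1(\check x)]+[\nabla f_1(\check x)-\nabla f_2(\check x)]+[\nabla f_2(\check x)-\nabla f_2(x^\circ)].$$
Lemma 1.1(b) bounds the outer terms, and (5.2) bounds the middle term. We obtain
$$\|\gamma_i'-\gamma_i^\circ\|^2\le\frac{3(b_i+\nu_i)}\beta(e_1+e_2)+30\nu_i\bar aD(v_i',v_i^\circ)\le L_iE_i.$$

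**Linear convergence.** Define
$$\mathcal D=\sum_i\frac{\bar a\sigma(n_i+1)}{\pi_i}D(v_i^\circ,v_i),\qquad\mathcal S=\sum_i\frac{\|\gamma_i-\gamma_i^\circ\|^2}{\pi_i^2},$$
$$\Phi=\|r\|^2+\|z-x^\circ\|^2+2\eta\mathcal D+10\eta^2\mathcal S.$$
Also let $S_0=\sum_i\|\gamma_i-\gamma_i^\circ\|^2/\pi_i$ and $S_1=\sum_i\|\gamma_i'-\gamma_i^\circ\|^2/\pi_i$. Write $\Delta$ for the expected change over one step, conditional on the current state.

Since $\pi_i\ge n_i/N$ and $n_i\ge1$, the update rule and (5.4)–(5.5) give
$$\sum_i\langle\gamma_i'-\gamma_i^\circ,r\rangle\ge\sum_iE_i+\Delta\mathcal D+\frac{\mathcal D}{2N},\qquad S_1\le\sigma N\sum_iE_i,$$
$$\Delta\mathcal S=S_1-S_0,\qquad S_0\ge\mathcal S/N.$$

The vector $d-G^\circ$ is the sum of the five terms
$$\sigma r+\bar a(F(x)-F(x^\circ)),\qquad\frac{\pi_0}\eta(x-z),\qquad\frac{\gamma_i'-\gamma_i^\circ}{\pi_i},$$
$$\bar a\Big(\frac\omega{\pi_0}-1\Big)(F(x)-F(z)),\qquad\sum_j(\gamma_j-\gamma_j^\circ)-\frac{\gamma_i-\gamma_i^\circ}{\pi_i}.$$
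The last two have mean zero. Since $\bar aF$ is monotone and $1$-Lipschitz,
$$\mathbb E\langle d-G^\circ,r\rangle\ge\sigma\|r\|^2+\frac{\pi_0}\eta\langle x-z,r\rangle+\sum_i\langle\gamma_i'-\gamma_i^\circ,r\rangle,$$
$$\mathbb E\|d-G^\circ\|^2\le5\Big[(1+\sigma)^2\|r\|^2+\Big(\frac{\pi_0^2}{\eta^2}+\frac1{\pi_0}\Big)\|x-z\|^2+S_1+S_0\Big].$$

Because $x^\circ=\Pi_C(x^\circ-\eta G^\circ)$ and the projection is nonexpansive,
$$\Delta\|r\|^2\le-2\eta\,\mathbb E\langle d-G^\circ,r\rangle+\eta^2\,\mathbb E\|d-G^\circ\|^2.$$
The update of $z$ gives
$$\Delta\|z-x^\circ\|^2=2\pi_0\langle x-z,r\rangle-\pi_0\|x-z\|^2.$$
Combining these relations, we obtain
$$\begin{aligned}\Delta\Phi\le{}&-\big[2\eta\sigma-5\eta^2(1+\sigma)^2\big]\|r\|^2-\big[\pi_0-5\pi_0^2-5\eta^2/\pi_0\big]\|x-z\|^2\\&-\big[2\eta-15\eta^2\sigma N\big]\sum_iE_i-\frac{\eta\mathcal D+5\eta^2\mathcal S}N.\end{aligned}$$

The first bracket is at least $\eta\sigma$, because $N\ge(1+1/\sigma)^2$. The second is at least $\pi_0/2\ge\eta\sigma$, because $5\eta\le\pi_0\le1/20$. The third is positive. Finally,
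$$\|r\|^2+\|z-x^\circ\|^2\le3\big(\|r\|^2+\|x-z\|^2\big).$$
It follows that
$$\Delta\Phi\le-\frac\Phi{300N}.\tag{5.6}$$

At the initial state, $D(v_i^\circ,v_i)\le w_i$ and $\sum_i\|\gamma_i^\circ\|\le B+400$. The initial potential is therefore at most
$$\bar\Phi=\sigma^2+8+(B+400)^2/\sigma^2.$$

**Producing a local solution.** Let
$$\Gamma=10^3(1+\sigma)^2(B+TU),\qquad\zeta=\frac\delta{2\Gamma}.$$
Then $\zeta\le1/2$ and $2\sigma\zeta\le\delta$. Run $\lceil300N\log(2\bar\Phi/\zeta^2)\rceil$ inner steps. By (5.6) and Markov's inequality, the final point $x$ satisfies $\|r\|\le\zeta$ with probability at least $1/2$.

Apply Lemma 2.2 at $x$ to each family, with $k=k_i$ and tolerance $\zeta$, to obtain $y_i^+$. This costs $\widetilde O(m)$ calls. Set
$$\lambda_i=p_i\exp\big(\varphi_i(x,y_i^+)/\sigma\big).$$

Properties (2.5a)–(2.5c) hold for every $x\in C$. Property (2.5a) follows from (2.4a) and $\zeta\le1/2$. Property (2.5c) follows from
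$$\lambda_i\hat g_i(x,y_i^+)\ge\sigma\lambda_i\log(\lambda_i/p_i)\ge\sigma(\lambda_i-p_i).$$
For (2.5b), strong concavity and $D_y\le1$ give
$$\varphi_i(x,y)\le\phi_i(x)-\frac\sigma2\|y-y_i^{k_i}(x)\|^2\le\varphi_i(x,y_i^+)-\frac\sigma2\|y-y_i^+\|^2+2\sigma\zeta.$$
Together with $g_i\le\hat g_i$, this is (2.5b).

It remains to consider (2.5d). The two components of $(\lambda_i,y_i^+)$ differ from those of $v_i^\circ$ by at most $w_i(\zeta+2\|r\|/\sigma)$ and $\zeta+\|r\|/\sigma$. By (5.2) and smoothness in $x$,
$$\|\xi-G^\circ\|\le(201+\sigma+B)\|r\|+200\big(3\zeta+5\|r\|/\sigma\big).$$
Since $\|\nabla q\|\le(\sigma+T)U$ on $X$, we also have $\|G^\circ\|\le(1+\sigma+T)U+B+400$. The set $C$ has diameter at most $\sigma$, so for every $u\in C$,
$$-Q(u)\le\langle\xi,x-u\rangle\le\sigma\|\xi-G^\circ\|+\|G^\circ\|\,\|r\|\le\Gamma(\|r\|+\zeta).$$
Thus (2.5d) holds whenever $\|r\|\le\zeta$.

We check (2.5d) by computing $\xi$ and making one projection onto $C$. If the check fails, we restart the inner iteration with fresh randomness. The expected number of trials is at most two. Each trial uses $\widetilde O(N)=\widetilde O(m+\sigma^{-2})$ constraint calls and, in expectation, $\widetilde O(1+\pi_0N)=\widetilde O(1+\sigma^{-1})$ operator calls. ∎

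## References

[1] D. Thilakasiri and D. Boob. First-order methods for variational inequality problems with semi-infinite constraints. arXiv:2610.33329, 2026.

[2] A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM Journal on Optimization*, 2004.

[3] Y. Ouyang and Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Mathematical Programming*, 2021.

[4] D. Boob, Q. Deng and M. Khalafi. First-order methods for stochastic variational inequality problems with function constraints. arXiv:2304.04778.

[5] Y. Wu, Q. Luo and Y. Ouyang. Parameter-free first-order method for constrained variational inequalities. arXiv:2611.00229, 2026.

[6] N. Ho-Nguyen and F. Kılınç-Karzan. Online first-order framework for robust convex optimization. *Operations Research*, 2018.

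[7] K. Postek and S. Shtern. First-order algorithms for robust optimization problems via convex-concave saddle-point Lagrangian reformulation. arXiv:2101.02669.

[8] Y. Yao, Q. Lin and T. Yang. Deterministic and stochastic accelerated gradient method for convex semi-infinite optimization. arXiv:2310.10993.

[9] Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford. Thinking inside the ball: Near-optimal minimization of the maximal loss. *COLT*, 2021.

[10] Y. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, 2005.

[11] I. Karmarkar, L. O'Carroll and A. Sidford. Solving zero-sum games with fewer matrix-vector products. arXiv:2509.04426, 2025.

[12] P. Tseng and D. P. Bertsekas. On the convergence of the exponential multiplier method for convex programming. *Mathematical Programming*, 1993.

[13] A. Cutkosky. Anytime online-to-batch, optimism and acceleration. *ICML*, 2019.

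[14] K. K. Thekumparampil, P. Jain, P. Netrapalli and S. Oh. Efficient algorithms for smooth minimax optimization. *NeurIPS*, 2019.

[15] A. Defazio, F. Bach and S. Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. *NIPS*, 2014.

[16] A. Alacaoglu and Y. Malitsky. Stochastic variance reduction for variational inequality methods. *COLT*, 2022.

[17] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NIPS*, 2016.
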